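\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\esc}{esc}
\DeclareMathOperator{\dv}{div}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
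\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Confinement of geodesics and the limits of geodesic slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that geodesic slice sampling admits no convergence rate that is stable under uniformly small changes of the Riemannian metric, however its hyperparameters are chosen.
The reason is geometric.
In dimension $d\geq2$, every complete metric is a uniform limit of smooth metrics with the same Riemannian measure for which all geodesics, outside a set of arbitrarily small Liouville measure, stay forever in arbitrarily small balls.
Along one such sequence, the spectral gap of the sampler tends to zero for every target, uniformly in the hyperparameters, although the ideal slice sampler does not change at all.
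For compact manifolds and densities bounded above and away from zero, we find the Sobolev exponent at which stability returns.
Among uniformly equivalent metrics with the same measure, a bound in $W^{1,d}$ gives a uniform spectral gap for step windows of length bounded below, whereas convergence in every $W^{1,q}$ with $q<d$ does not.
\end{abstract}

\section{Introduction}

Bayesian inference for a constrained parameter leads to a target distribution
\begin{equation}\label{eq:target}
\pi(\dd x)=Z^{-1}p(x)\,\nu(\dd x),\qquad Z=\int_{\sM}p\,\dd\nu,
\end{equation}
on a Riemannian manifold $(\sM,\fg)$ with Riemannian measure $\nu$.
The \emph{geodesic slice sampler} (GSS) of \citet{DGHR} approximates $\pi$ by running the stepping-out and shrinkage procedures of \citet{Neal} along random geodesics.
It has two hyperparameters, a width $w$ and a number $m$ that limits the stepping-out.
\citet{DGHR} prove that GSS is reversible on every complete, connected manifold, and that it converges from $\pi$-almost every point if $\{p>0\}$ is connected.
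Their theorem gives no rate.
On the basis of experiments they recommend taking $mw$ to be about twice the diameter on compact manifolds, and they leave the justification of such rules open.

One would like to add a rate to this theorem.
\citet{Has} does so for bounded densities with compact support, with a constant that involves a lower bound on the Ricci curvature.
It is not obvious that curvature has to appear.
The ideal slice sampler depends only on $\nu$ and $p$.
Diameters, volumes and Poincar\'e constants, which control many other samplers, hardly change when all lengths are changed by a factor close to one.

We prove that no quantity of this kind controls GSS.
Our contributions are the following.
\begin{itemize}
\item In dimension $d\geq 2$, every complete metric can be changed so that lengths move by a factor of at most $e^{\varepsilon}$, the Riemannian measure is preserved, and all geodesics outside a set of Liouville measure $\varepsilon$ remain within distance $\varepsilon$ of their starting points for all time (Theorem~\ref{thm:confine}).
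\item As a consequence, a single sequence of metrics converging uniformly to $\fg$ makes GSS arbitrarily slow from typical starting points, for every target and simultaneously for all $m$ and $w$ (Theorem~\ref{thm:slow}).
\item On a compact manifold, for densities bounded above and away from zero, an additional $L^d$ bound on the first derivative of the metric restores a uniform spectral gap when $mw$ is bounded below. The exponent $d$ cannot be lowered (Theorem~\ref{thm:sobolev}).
\end{itemize}

The confinement rests on a square root.
In the plane, a wall that changes lengths by a relative amount of order $\alpha^2$ reflects the geodesics that meet it at an angle less than $\alpha$.
Two such walls, closed up into a ring, form a waveguide.
About $1/\alpha$ overlapping families of waveguides suffice to catch nearly all directions, and together they change lengths by only $O(\alpha)$.
The work lies in arranging that the families, which cross each other almost everywhere, do not make each other leak, even over infinite time.

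Section~\ref{sec:gss} recalls the sampler, Section~\ref{sec:results} states the results, and Section~\ref{sec:lit} reviews related work.
Section~\ref{sec:appl} applies the results to the choice of the hyperparameters.
Background is collected in Supplementary material~\ref{app:tools}.
The theorems are proved in Supplementary material~\ref{app:validity}, using a construction that is carried out in Supplementary material~\ref{app:traps}.

\subsection{General notation}

All manifolds are without boundary and all metrics are smooth.
We write $\N=\{1,2,\dots\}$, $\uppi=3.14\ldots$, $\Leb$ for Lebesgue measure, $\fe$ for the Euclidean metric, and $\DD$ for the open unit disc in $\R^2$.
For a metric $\fh$, let $\nu_\fh$ be its Riemannian measure, $\sigma_\fh^{(x)}$ the uniform distribution on its unit tangent sphere at $x$, and $\gamma^\fh_{(x,v)}$ its geodesic with initial point $x$ and initial velocity $v$.
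The \emph{Liouville measure} is
\[
\lambda_\fh(\dd x,\dd v)=\nu_\fh(\dd x)\,\sigma^{(x)}_\fh(\dd v).
\]
The uniform distance between two metrics is
\[
d_0(\fg,\fh)=\sup_{v\neq0}\big|\log\big(|v|_\fh/|v|_\fg\big)\big|.
\]
Distances, covariant derivatives $\nabla$ and Sobolev norms on $\sM$ refer to the reference metric $\fg$, unless stated otherwise.
The total variation distance is $\dtv(\mu,\mu')=\sup_{\sA}|\mu(\sA)-\mu'(\sA)|$.
For a $\pi$-reversible Markov kernel $K$, set
\[
\mathcal{E}_K(f)=\frac12\iint\big(f(y)-f(x)\big)^2K(x,\dd y)\,\pi(\dd x),
\qquad
\gap(K)=\inf_{0<\Var_\pi(f)<\infty}\frac{\mathcal{E}_K(f)}{\Var_\pi(f)}.
\]

\section{Methodology: Perturbing the metric}

\subsection{Geodesic slice sampling}\label{sec:gss}

We work in the setting of \citet{DGHR}.
Dimension one is excluded because there the Riemannian measure determines the metric.

\begin{assumption}\label{ass:M}
The Riemannian manifold $(\sM,\fg)$ is connected, complete and of dimension $d\geq2$.
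\end{assumption}

\begin{assumption}\label{ass:p}
The function $p:\sM\to[0,\infty)$ is lower semicontinuous, and $0<Z<\infty$.
\end{assumption}

Write $\nu=\nu_\fg$ and
\[
\mathcal{M}=\{\fh\mid \fh\text{ is a metric on }\sM,\ \nu_\fh=\nu,\ d_0(\fg,\fh)<\infty\}.
\]
Every $\fh\in\mathcal{M}$ is complete.
All of these metrics pose the same sampling problem, since $p$, $\pi$ and the measures of the level sets of $p$ do not depend on $\fh$.

For $\fh\in\mathcal{M}$, $m\in\N$ and $w>0$, let $K^\fh_{m,w}$ be the GSS kernel.
From a point $x$ with $p(x)>0$, it draws a level $t$ uniformly from $(0,p(x))$ and a direction $v$ from $\sigma_\fh^{(x)}$.
These define the slice $\{\theta\in\R\mid p(\gamma^\fh_{(x,v)}(\theta))>t\}$.
An interval of length $w$ is placed uniformly at random around $0$, and a budget of $m-1$ extensions is split uniformly at random between its two ends.
Each end moves outwards in steps of length $w$ until it leaves the slice or its budget is spent.
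The shrinkage procedure then proposes a uniform point of the interval, and continues with smaller sets until a proposal $\Theta$ falls in the slice.
The new state is $\gamma^\fh_{(x,v)}(\Theta)$.
Points with $p(x)=0$ are absorbing.

Under Assumptions~\ref{ass:M} and~\ref{ass:p} this kernel is $\pi$-reversible \citep{DGHR}.
Besides this, we use only two properties, both immediate from the description.
\begin{enumerate}
\item[(K1)] If $p(x)>0$, the new state lies on $\gamma^\fh_{(x,v)}(\R)$, where $v$ has law $\sigma_\fh^{(x)}$.
\item[(K2)] If $t<\inf p$, then the interval has length $mw$, its left end is uniform on $(-mw,0)$, and the first proposal is accepted.
So $\Theta$ is distributed as $mw(\Upsilon_1-\Upsilon_2)$, where $\Upsilon_1,\Upsilon_2$ are uniform on $(0,1)$ and independent of each other and of $v$.
\end{enumerate}

\subsection{Confinement and slow convergence}\label{sec:results}

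The probability that a random geodesic through $x$ ever gets further than $\varepsilon$ from $x$ is
\[
\esc_{\fh,\varepsilon}(x)=\sigma_\fh^{(x)}\Big(\Big\{v\ \Big|\ \sup_{\theta\in\R}\dist\big(x,\gamma^\fh_{(x,v)}(\theta)\big)>\varepsilon\Big\}\Big).
\]

\begin{theorem}\label{thm:confine}
Let Assumption~\ref{ass:M} hold.
For every $\varepsilon>0$ there is a metric $\fh\in\mathcal{M}$ such that
\[
d_0(\fg,\fh)\leq\varepsilon
\qquad\text{and}\qquad
\int_\sM\esc_{\fh,\varepsilon}(x)\,\nu(\dd x)\leq\varepsilon .
\]
\end{theorem}

Because the confinement lasts forever, no choice of hyperparameters can overcome it.

\begin{theorem}\label{thm:slow}
Let Assumption~\ref{ass:M} hold.
There are metrics $\fh_j\in\mathcal{M}$ with $d_0(\fg,\fh_j)\to0$ such that, for every $p$ satisfying Assumption~\ref{ass:p},
\[
\lim_{j\to\infty}\ \sup_{m\in\N,\,w>0}\gap\big(K^{\fh_j}_{m,w}\big)=0,
\]
and, for every $n\in\N$,
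\[
\lim_{j\to\infty}\ \inf_{m\in\N,\,w>0}\int_\sM\dtv\big((K^{\fh_j}_{m,w})^n(x,\cdot),\pi\big)\,\pi(\dd x)=1 .
\]
\end{theorem}

\begin{remark}\label{rem:other}
The proof uses only reversibility and (K1).
The supremum and the infimum may therefore be taken over all $\pi$-reversible kernels with property (K1).
These include the geodesic random walk Metropolis algorithm with any isotropic distribution of the step.
\end{remark}

The third theorem says how much control of the derivative of the metric is needed to keep a spectral gap.

\begin{theorem}\label{thm:sobolev}
Let Assumption~\ref{ass:M} hold and let $\sM$ be compact.
Consider densities $p$ that satisfy Assumption~\ref{ass:p} and have $p_*:=\inf p/\sup p>0$.
\begin{enumerate}
\item For every $\Lambda>0$ there is $c=c(\sM,\fg,\Lambda)>0$ with the following property.
If $\fh\in\mathcal{M}$ satisfies $d_0(\fg,\fh)\leq\Lambda$ and $\|\nabla\fh\|_{L^d}\leq\Lambda$, then for all such $p$, all $m\in\N$ and all $w>0$,
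\[
\gap\big(K^\fh_{m,w}\big)\geq c\,p_*\min\{1,(mw)^2\}.
\]
\item There are metrics $\fh_j\in\mathcal{M}$ with $d_0(\fg,\fh_j)\to0$ and
\[
\|\fh_j-\fg\|_{W^{k,q}}\to0\qquad\text{for all }k\in\N,\ q\geq1\text{ with }kq<d,
\]
such that $\sup_{m,w}\gap(K^{\fh_j}_{m,w})\to0$ for all such $p$.
\end{enumerate}
In particular, the first statement is false if $L^d$ is replaced by $L^q$ with $1\leq q<d$.
\end{theorem}

Theorems~\ref{thm:confine} and~\ref{thm:slow} are proved in Supplementary material~\ref{app:slow}, and Theorem~\ref{thm:sobolev} in Supplementary material~\ref{app:sobolev}.

\begin{remark}
The sequences in Theorems~\ref{thm:slow} and~\ref{thm:sobolev} are different.
The first slows the chain nearly everywhere, and the second only in one small set.
The construction gives no quantitative bound on the derivatives of the metrics in Theorem~\ref{thm:confine}.
We do not know whether that theorem remains true with a H\"older norm in place of $d_0$.
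\end{remark}

\subsection{Literature review of convergence bounds for geodesic samplers}\label{sec:lit}

The closest result is that of \citet{Has}.
For the uniform distribution on a compact manifold, with $m=1$ and $w$ twice the diameter, it gives $\sup_x\dtv(K^n(x,\cdot),\pi)\leq\rho^n$.
Here $\rho<1$ depends only on the dimension, the diameter, the volume and a lower bound on the Ricci curvature.
By Theorem~\ref{thm:slow}, the last of these can neither be dropped nor be replaced by a quantity that is continuous with respect to $d_0$.
Theorem~\ref{thm:sobolev} provides a replacement, for the spectral gap, that involves only one derivative of the metric.

Curvature also enters the bounds for related chains.
\citet{MS} treat the geodesic walk under positive and bounded sectional curvature, and \citet{SS} obtain a dimension-independent contraction rate on the sphere.
\citet{Jiang} bounds the warm-start mixing time of the geodesic Metropolis algorithm in terms of an isoperimetric constant, the smoothness of $\log p$, and bounds on the curvature tensor and its derivative.
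Isoperimetric constants are continuous with respect to $d_0$, so Remark~\ref{rem:other} shows that some further geometric assumption is needed there too, even for $p=1$.

On the dynamical side, \citet{ADMM} study geodesic flows under uniformly small changes of the metric.
Among other things, they show that such changes can make the topological entropy arbitrarily large.
We are not aware of an earlier result in which they confine a set of geodesics of nearly full measure.

Several ingredients of our proofs are classical.
The use of invariant curves \citep{Moser} to trap trajectories forever goes back to \citet{Arnold} and, for grazing rays, to \citet{Lazutkin}.
The square-root relation between the size of a perturbation and the width of the region it captures is the usual law for resonances \citep{Chirikov}.
Adding one oscillation at a time, each on a much finer scale than the last, follows \citet{Nash}.
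Lemma~\ref{lem:layout} is a relative of the Venetian blind constructions of sets with prescribed projections \citep{Falconer}.
The proof of the first part of Theorem~\ref{thm:sobolev} tests the geodesic flow against a solution of a divergence equation, as is done for kinetic dynamics by \citet{CLW} and \citet{EL}.
In dimension two it relies on a theorem of \citet{BB}.

\section{Application}\label{sec:appl}

We return to the choice of $m$ and $w$.
The following corollary applies, for instance, to any matrix von Mises--Fisher density $p(\Gamma)=\exp(\operatorname{tr}(F^\top\Gamma))$ on a connected Stiefel manifold of dimension at least two.

\begin{corollary}\label{cor:tuning}
In the setting of Theorem~\ref{thm:sobolev}, fix $p$, $\varepsilon\in(0,1)$ and $n\in\N$.
There is a metric $\fh\in\mathcal{M}$ with the following properties.
\begin{enumerate}
\item Distances for $\fg$ and $\fh$, and hence the diameters, agree up to a factor $e^{\varepsilon}$. The Poincar\'e constants of $\pi$ agree up to a factor $e^{2\varepsilon}$.
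\item The ideal slice sampler is the same for $\fg$ and $\fh$, and its spectral gap is at least $p_*$.
\item For all $m$ and $w$, the kernel $K=K^\fh_{m,w}$ satisfies
\[
\gap(K)\leq\varepsilon\qquad\text{and}\qquad\int_\sM\dtv(K^n(x,\cdot),\pi)\,\pi(\dd x)\geq1-\varepsilon.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\fh=\fh_j$ from Theorem~\ref{thm:slow}, with $j$ so large that the third property holds and $d_0(\fg,\fh)\leq\varepsilon$.
Norms of vectors and covectors then change by a factor of at most $e^\varepsilon$, which gives the first property.
The ideal slice sampler draws from the normalised restriction of $\nu$ to $\{p>t\}$, so it does not depend on $\fh$.
For $t<\inf p$ it draws from $\nu/\nu(\sM)$, and Lemma~\ref{lem:compare} bounds its gap.
\end{proof}

Thus neither the diameter rule nor any other rule for fixing $m$ and $w$ has a guarantee that holds throughout a $d_0$-neighbourhood of a given metric.
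In the other direction, Theorem~\ref{thm:sobolev} shows that the diameter rule yields a gap of at least a constant times $p_*$, uniformly over the metrics in its first part, since their diameters are bounded below.
Our examples limit the theorems that can be proved about GSS on general manifolds.
They do not say that it is slow for the standard metrics on matrix manifolds.

\section*{Supplementary material}
The sections after the references contain the background results that we use and the proofs of all three theorems.

\appendix

\section{Manifolds and geodesic flows}\label{app:tools}

\subsection{Unimodular metrics}

A metric on an open subset of $\R^d$ is \emph{unimodular} if its determinant is one, so that its Riemannian measure is $\Leb$.
Every point of $\sM$ is the origin of an \emph{adapted chart}, in which $\fg$ is unimodular and $\fg(0)=\fe$.
To obtain one, start from any chart with $\fg(0)=\fe$ and replace $x_1$ by $\int_0^{x_1}\sqrt{\det\fg}\,(t,x_2,\dots,x_d)\,\dd t$.

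For unimodular metrics $\fk_0,\fk_1$ and a smooth function $\chi$ with values in $[0,1]$, define
\[
[\fk_0,\fk_1]_\chi=(\det G)^{-1/d}G,\qquad G=(1-\chi)\fk_0+\chi\fk_1 .
\]
This metric is unimodular.
It equals $\fk_0$ where $\chi=0$ and $\fk_1$ where $\chi=1$.
With $\delta=d_0(\fk_0,\fk_1)$ we have $e^{-2\delta}\fk_0\leq G\leq e^{2\delta}\fk_0$, and therefore
\begin{equation}\label{eq:blend}
d_0\big(\fk_0,[\fk_0,\fk_1]_\chi\big)\leq2\,d_0(\fk_0,\fk_1).
\end{equation}

In the plane, the \emph{direction} of a line is its Euclidean angle in $\R/\uppi\Z$.
For a unimodular metric $\fk$, the derivative of the $\fk$-angle with respect to the Euclidean angle, at a Euclidean unit vector $v$, is $|v|_\fk^{-2}$.
Hence
\begin{equation}\label{eq:angles}
\text{$\fk$-angles and Euclidean angles agree up to a factor }e^{2d_0(\fe,\fk)}.
\end{equation}

\subsection{The Liouville measure and return maps}

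The geodesic flow $\phi_t$ of a metric preserves its Liouville measure.
We identify vectors and covectors by means of the metric.
On a surface with coordinates $(s,r)$, we write $(\xi_s,\xi_r)$ for the components of a covector.
The unit vectors over the curve $\{s=0\}$ with $\dot s>0$ are parametrised by $z=(r,\xi_r)$.
Transversal return maps to this curve preserve $\dd r\wedge\dd\xi_r$.
In the local coordinates $(z,t)\mapsto\phi_t(z)$, the Liouville measure is
\begin{equation}\label{eq:flux}
(2\uppi)^{-1}\,\dd r\,\dd\xi_r\,\dd t .
\end{equation}
These facts follow from the invariance of the canonical contact form under the geodesic flow; see \citet[Chapter~1]{Pat}.

\subsection{Two theorems from the literature}

\begin{theorem}[\citealp{Moser}]\label{thm:moser}
Let $I$ be a nondegenerate compact interval, let $\omega\in C^\infty(I)$ have nowhere vanishing derivative, and let $P_0(\vartheta,c)=(\vartheta+\omega(c),c)$.
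Then $P_0$ has a $C^\infty$-neighbourhood, among the smooth maps $(\R/\Z)\times I\to(\R/\Z)\times\R$, with the following property.
If $P$ belongs to it and the graph of every continuous function $\R/\Z\to I$ meets its image under $P$, then $P$ maps one such graph onto itself.
\end{theorem}

\begin{theorem}[\citealp{BB}]\label{thm:bb}
On the standard flat two-dimensional torus, every $f\in L^2$ with mean zero is the divergence of a vector field $Y$ with $\|Y\|_{L^\infty}+\|Y\|_{W^{1,2}}\leq C\|f\|_{L^2}$, where $C$ does not depend on $f$.
\end{theorem}

\section{Validity}\label{app:validity}

All our examples are assembled from the following object.

\begin{definition}
An \emph{$\varepsilon$-trap} in $\R^d$ is a pair $(\sV,\fk)$.
Here $\sV$ is a nonempty bounded open set with $\Leb(\partial\sV)=0$, and $\fk$ is a unimodular metric on a neighbourhood of $\overline{\sV}$ such that $d_0(\fe,\fk)\leq\varepsilon$ and
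\[
\lambda_\fk\big(\{(x,v)\mid\gamma^\fk_{(x,v)}\text{ stays in $\sV$ for all times}\}\big)\geq(1-\varepsilon)\Leb(\sV).
\]
\end{definition}

If $(\sV,\fk)$ is an $\varepsilon$-trap, then so is each \emph{copy} $\big(x_0+\rho\sV,\ \fk((\cdot-x_0)/\rho)\big)$, where $x_0\in\R^d$ and $\rho>0$.

\begin{proposition}\label{prop:trap}
For every $d\geq2$ and every $\varepsilon>0$ there is an $\varepsilon$-trap in $\R^d$.
\end{proposition}

The proof occupies Supplementary material~\ref{app:traps}.
We first deduce the theorems.

\subsection{Confinement and slow convergence}\label{app:slow}

\begin{proof}[Proof of Theorem~\ref{thm:confine}]
Take a countable, locally finite cover of $\sM$ by coordinate balls of $\fg$-diameter at most $\varepsilon$, each relatively compact in an adapted chart on which $d_0(\fe,\fg)\leq\varepsilon/4$.
Remove from each ball the closures of the preceding ones.
This gives a locally finite family of disjoint open sets $\mathsf{U}_i$ that covers $\sM$ up to a null set.
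Choose $\varepsilon_i\in(0,\varepsilon/4]$ with $\sum_i2\varepsilon_i\nu(\mathsf{U}_i)\leq\varepsilon$.

Work in the chart of $\mathsf{U}_i$ and fix an $\varepsilon_i$-trap.
Its copies occupy a fixed fraction of their circumscribed balls, so Vitali's covering theorem applies.
It yields finitely many copies $(\sV,\fk)$, with disjoint closures contained in $\mathsf{U}_i$, that cover $\mathsf{U}_i$ up to measure $\varepsilon_i\nu(\mathsf{U}_i)$.
For each copy take a cut-off function $\chi$ that equals one near $\overline{\sV}$.
We choose the supports to be compact, pairwise disjoint, and contained in $\mathsf{U}_i$ and in the domain of $\fk$.
Set $\fh=[\fg,\fk]_\chi$ on these supports and $\fh=\fg$ elsewhere.

By local finiteness $\fh$ is smooth.
It has Riemannian measure $\nu$, and $d_0(\fg,\fh)\leq\varepsilon$ by \eqref{eq:blend}.
A $\fk$-geodesic that stays in $\sV$ is an $\fh$-geodesic that stays in $\mathsf{U}_i$.
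Therefore $\int_{\mathsf{U}_i}\esc_{\fh,\varepsilon}\dd\nu\leq2\varepsilon_i\nu(\mathsf{U}_i)$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $\fh_j$ be the metric of Theorem~\ref{thm:confine} for $\varepsilon=1/j$, and set $\delta_j=\int\esc_{\fh_j,1/j}\dd\pi$.
For every $t>0$ we have $\delta_j\leq t/(jZ)+\pi(p>t)$, so $\delta_j\to0$.
Let $K=K^{\fh_j}_{m,w}$, and let $(X_i)_{i\geq0}$ be the stationary chain with this kernel.
By (K1),
\begin{equation}\label{eq:onestep}
\mathbb{P}\big(\dist(X_i,X_{i+1})>1/j\big)\leq\delta_j .
\end{equation}

Fix $x_0$ in the support of $\pi$ and put $f=\min\{1,\dist(x_0,\cdot)\}$.
This function is positive $\pi$-almost everywhere and has essential infimum zero, so $\Var_\pi(f)>0$.
By \eqref{eq:onestep},
\[
\gap(K)\leq\frac{j^{-2}+\delta_j}{2\Var_\pi(f)} .
\]
Next, test the total variation distance on the closed ball of radius $n/j$ about $x$.
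A union bound in \eqref{eq:onestep} gives
\[
\int\dtv(K^n(x,\cdot),\pi)\,\pi(\dd x)\geq1-n\delta_j-(\pi\otimes\pi)\big(\{(x,y)\mid\dist(x,y)\leq n/j\}\big).
\]
The last term tends to zero because $\pi$ has no atoms.
Neither bound depends on $m$ or $w$.
\end{proof}

\subsection{The critical Sobolev exponent}\label{app:sobolev}

In this subsection $\sM$ is compact and $\bar\nu=\nu/\nu(\sM)$.

\begin{lemma}\label{lem:compare}
Let $p_*>0$, let $K$ be $\pi$-reversible and let $K_0$ be $\bar\nu$-reversible.
If $p(x)K(x,\cdot)\geq(\inf p)K_0(x,\cdot)$ for all $x$, then $\gap(K)\geq p_*\gap(K_0)$.
\end{lemma}

\begin{proof}
Put $\bar Z=\int p\,\dd\bar\nu$.
Then $\mathcal{E}_K(f)\geq\bar Z^{-1}(\inf p)\mathcal{E}_{K_0}(f)$ and $\Var_\pi(f)\leq\bar Z^{-1}(\sup p)\Var_{\bar\nu}(f)$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $d^*=2d/(d-2)$ for $d\geq3$, and $d^*=\infty$ for $d=2$.
Every $f\in L^2(\bar\nu)$ with mean zero is the divergence of a vector field $Y$ with
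\[
\|Y\|_{W^{1,2}}+\|Y\|_{L^{d^*}}\leq C(\sM,\fg)\|f\|_{L^2}.
\]
\end{lemma}

\begin{proof}
For $d\geq3$, take $Y=\nabla\Delta^{-1}f$ and use elliptic regularity and the Sobolev embedding.

Let $d=2$.
Take a finite partition of unity $(\chi_i)$ subordinate to adapted charts that are small enough to be viewed as subsets of the flat torus.
Let $\psi_i$ be a cut-off function in the $i$th chart that equals one on the support of $\chi_i$.
Theorem~\ref{thm:bb} gives $Y_i$ with $\dv Y_i=\chi_if-c_i$, where $c_i$ is the mean of $\chi_if$ on the torus.
Then $Y'=\sum_i\psi_iY_i$ satisfies the required bounds, and
\[
\dv Y'=f-f',\qquad f'=\sum_i\big(c_i\psi_i-\dd\psi_i(Y_i)\big).
\]
The function $f'$ has mean zero, and $\|f'\|_{L^\infty}\leq C\|f\|_{L^2}$.
So $\nabla\Delta^{-1}f'$ is bounded by $C\|f\|_{L^2}$ in $W^{1,4}$, which embeds into $L^\infty$.
Take $Y=Y'+\nabla\Delta^{-1}f'$.
\end{proof}

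\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
\emph{To 1.}
By (K2) and Lemma~\ref{lem:compare}, it suffices to treat $p=1$.
Let $K_0$ be the GSS kernel for this density, and put $L=mw$.
On the $L^2$ space of the normalised Liouville measure of $\fh$, the geodesic flow acts by a unitary group $F\mapsto F\circ\phi_t=e^{itA}F$, where $A$ is self-adjoint.
We view functions on $\sM$ as functions on the unit tangent bundle.

Let $f\in L^2(\bar\nu)$ have mean zero, and let $\mu_f$ be its spectral measure with respect to $A$.
By (K2),
\[
\mathcal{E}_{K_0}(f)=\frac12\,\mathbb{E}\big\|e^{i\Theta A}f-f\big\|^2
=\int_\R\Big(1-\frac{\sin^2(Lt/2)}{(Lt/2)^2}\Big)\mu_f(\dd t)
\geq c_0\int_\R\frac{L^2t^2}{1+L^2t^2}\,\mu_f(\dd t)
\]
with an absolute constant $c_0>0$.
Factor $t=Lt(1+L^2t^2)^{-1/2}\cdot(L^{-2}+t^2)^{1/2}$ and apply the Cauchy--Schwarz inequality.
For every $F$ in the domain of $A$ this gives
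\begin{equation}\label{eq:dual}
|\langle f,AF\rangle|^2\leq c_0^{-1}\mathcal{E}_{K_0}(f)\big(L^{-2}\|F\|^2+\|AF\|^2\big).
\end{equation}

Take $F(x,v)=\fh(Y(x),v)$ for a smooth vector field $Y$.
Its derivative along the flow is
\[
iAF(x,v)=\tfrac12(\mathcal{L}_Y\fh)(v,v)=\tfrac12(\nabla_Y\fh)(v,v)+\fh(\nabla_vY,v),
\]
where $\mathcal{L}$ denotes the Lie derivative.
The average of this expression over $v\sim\sigma_\fh^{(x)}$ is $d^{-1}\dv Y(x)$.
The divergence is the same for $\fh$ and $\fg$, because $\nu_\fh=\nu$.
Since $d_0(\fg,\fh)\leq\Lambda$, we have $|F|\leq C|Y|$ and $|AF|\leq C(|\nabla\fh||Y|+|\nabla Y|)$.
Here and below, $C$ depends only on $\sM$, $\fg$ and $\Lambda$.
H\"older's inequality and \eqref{eq:dual} now yield
\begin{align*}
\Big(\int f\dv Y\,\dd\bar\nu\Big)^2
&\leq C\,\mathcal{E}_{K_0}(f)\Big(L^{-2}\|Y\|_{L^2}^2+\|\nabla Y\|_{L^2}^2+\big\||\nabla\fh||Y|\big\|_{L^2}^2\Big)\\
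&\leq C\,\mathcal{E}_{K_0}(f)\Big((1+L^{-2})\|Y\|_{W^{1,2}}^2+\|\nabla\fh\|_{L^d}^2\|Y\|_{L^{d^*}}^2\Big).
\end{align*}
As $\fh$ is smooth, the first inequality extends by density to all $Y\in W^{1,2}$.
We may therefore insert the field from Lemma~\ref{lem:div}.
This gives $\|f\|_{L^2}^2\leq C(1+L^{-2})\mathcal{E}_{K_0}(f)$, which is the claim.

\emph{To 2.}
Let $\varepsilon=1/j$ and let $(\sV,\fk)$ be an $\varepsilon$-trap.
Let $\chi$ be a cut-off function that equals one near $\overline\sV$ and has compact support in the domain of $\fk$.
In a fixed adapted chart set
\[
\fh^\rho=[\fg,\fk(\cdot/\rho)]_{\chi(\cdot/\rho)},
\]
and extend this metric by $\fg$.
For small $\rho$ we have $\fh^\rho\in\mathcal{M}$, $\nu(\rho\sV)\leq\varepsilon\nu(\sM)$ and, by \eqref{eq:blend}, $d_0(\fg,\fh^\rho)\leq4\varepsilon$.

The derivatives of $\fh^\rho-\fg$ of order $k$ are $O(\rho^{-k})$, and they are supported in a set of measure $O(\rho^d)$.
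Hence $\|\fh^\rho-\fg\|_{W^{k,q}}\leq C_j\rho^{d/q-k}$ for $1\leq k,q\leq d$.
Choose $\rho$ so small that also $C_j\rho^{1/j}\leq1/j$ and $\rho\leq1$, and set $\fh_j=\fh^\rho$.
Then $\fh_j\to\fg$ in $W^{k,q}$ whenever $kq<d$.

Let $\mathsf{S}=\rho\sV$ and $K=K^{\fh_j}_{m,w}$.
By reversibility, (K1) and the trap property,
\[
\mathcal{E}_K(\mathbf{1}_{\mathsf{S}})=\int_{\mathsf{S}}K(x,\sM\setminus\mathsf{S})\,\pi(\dd x)\leq\frac{\varepsilon}{p_*}\pi(\mathsf{S}).
\]
Moreover $0<\pi(\mathsf{S})\leq\varepsilon/p_*$.
Once $\varepsilon<p_*$, it follows that $\gap(K)\leq\varepsilon/(p_*-\varepsilon)$ for all $m$ and $w$.
\end{proof}

\section{Construction of the traps}\label{app:traps}

We work in the plane until the final step.
Throughout, $\kappa\in(0,1/20)$ and $\alpha\in(0,\kappa/4]$ are fixed.
Further smallness conditions on $\alpha$ are imposed in Supplementary material~\ref{app:induction}.

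\subsection{Guides}

A \emph{guide} is a compact annulus $\sG\subset\R^2$ with area-preserving coordinates $(s,r)\in(\R/\ell\Z)\times[-r_2,r_2]$, together with a \emph{model metric}
\begin{equation}\label{eq:model}
\fk_\sG=f(r)^2\,\dd s^2+f(r)^{-2}\,\dd r^2 .
\end{equation}
The function $f$ is smooth and even, and for some $r_1\in(0,r_2)$ it satisfies
\[
f=1\text{ on }[0,r_1],\qquad f'<0\text{ on }(r_1,r_2),\qquad f(r_2)=\cos\alpha,\qquad f'(r_2)=0.
\]
The model metric is unimodular.
We call $\{|r|\leq r_1\}$ the \emph{core} of the guide and $\Sigma_\sG=\{s=0\}$ its \emph{section}.

Along a unit speed geodesic of $\fk_\sG$ with $\dot s>0$, the momentum
\[
c=\xi_s=\big(f^2-f^4\xi_r^2\big)^{1/2}
\]
is conserved.
For $c_0\in(\cos\alpha,1)$, the set $\sD_{c_0}=\{(r,\xi_r)\mid c\geq c_0\}$ is a compact disc contained in $\{|r|<r_2\}$.
Its boundary is a regular level curve of $c$.
So the geodesics that start from $\sD_{c_0}$ on the section stay in the interior of $\sG$ and define a return map $P_\sG$.
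The next lemma says that this confinement survives small changes of the return map.

\begin{lemma}\label{lem:stable}
There are numbers $\cos\alpha<c_1<c_2<\cos((1-\kappa)\alpha)$ and an open neighbourhood $\mathcal{U}$ of $P_\sG$ in $C^\infty(\sD_{c_1},\R^2)$ with the following property.
Every area-preserving embedding $P\in\mathcal{U}$ maps some set $\Omega$ with $\sD_{c_2}\subset\Omega\subset\sD_{c_1}$ onto itself.
\end{lemma}

\begin{proof}
We have $\dot s=c/f^2$ and $\dot r=\pm(f^2-c^2)^{1/2}$.
With $s$ as time, $(r,\xi_r)$ therefore runs round $\partial\sD_c$ with period
\[
S(c)=4\int_{\{r\geq0,\ f(r)>c\}}\frac{c\,\dd r}{f^2\sqrt{f^2-c^2}} .
\]
As the period of a smooth family of regular closed orbits, $S$ is smooth on $(\cos\alpha,1)$.
Since $f(r)-\cos\alpha=O((r_2-r)^2)$, Fatou's lemma gives $S(c)\to\infty$ as $c\downarrow\cos\alpha$.
We can thus choose $c_1<c_2$ in the stated range with $S'\neq0$ on $[c_1,c_2]$.

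Let $\vartheta\in\R/\Z$ be the time since the last passage through $\{r=0,\,\xi_r>0\}$, divided by $S(c)$.
Then $P_\sG(\vartheta,c)=(\vartheta+\ell/S(c),c)$.
We apply Theorem~\ref{thm:moser} on a nondegenerate compact interval $I\subset(c_1,c_2)$.
We also take $\mathcal{U}$ so small that $P(0)\in\sD_{c_2}$ for all $P\in\mathcal{U}$.

Let $P\in\mathcal{U}$ be an area-preserving embedding.
The graph $\Gamma$ of a continuous function $\R/\Z\to I$ bounds a closed Jordan domain $\Omega$ with $\sD_{c_2}\subset\Omega\subset\sD_{c_1}$.
The image $P(\Omega)$ is the closed Jordan domain bounded by $P(\Gamma)$.
These two domains have equal area, and both contain $P(0)$.
If their boundaries were disjoint, one would lie in the interior of the other, which is impossible.
So $\Gamma$ meets $P(\Gamma)$.
By Theorem~\ref{thm:moser}, some such $\Gamma$ is invariant, and then $P(\Omega)=\Omega$.
\end{proof}

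For every guide we fix such a choice and write $\sD^+=\sD_{c_1}$ and $\sD^-=\sD_{c_2}$.

\begin{definition}
A metric $\fk$ on $\R^2$ is \emph{admissible} for the guide $\sG$ if the following conditions hold.
\begin{enumerate}
\item[(a)] It coincides with $\fk_\sG$ on a neighbourhood of $\Sigma_\sG$ in $\sG$.
\item[(b)] For every $z\in\sD^+$, the $\fk$-geodesic that starts from $z$ returns to $\Sigma_\sG$ at a first time $\tau(z)\in(0,\infty)$. It does so with $\dot s>0$, and it lies in the interior of $\sG$ during $[0,\tau(z)]$.
\item[(c)] The resulting return map $P:\sD^+\to\R^2$ belongs to $\mathcal{U}$.
\end{enumerate}
The geodesic segments in (b) are the \emph{$\fk$-arcs} of $\sG$.
The \emph{mass} of the guide is
\[
\mu(\sG,\fk)=\uppi^{-1}\int_{\sD^-}\tau(z)\,\dd z.
\]
\end{definition}

Under (a) and (b), the functions $\tau$ and $P$ are smooth by transversality.
The map $P$ preserves area, and it is injective because an arc can be retraced from its end.
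So $P$ is an area-preserving embedding.

\begin{lemma}\label{lem:mass}
If $\fk$ is admissible for $\sG$, there is a set of unit vectors of Liouville measure $\mu(\sG,\fk)$ whose geodesics meet $\Sigma_\sG$ and stay in $\sG$ for all times.
If $\fk=\fk_\sG$ on $\sG$, then $\fk$ is admissible and
\[
\mu(\sG,\fk)\geq\frac{2(1-\kappa)\alpha}{\uppi}\,\Leb(\text{core of }\sG).
\]
\end{lemma}

\begin{proof}
Let $\mathsf{T}=\{\phi_t(z)\mid z\in\sD^-,\ 0\leq t<\tau(z)\}$.
This parametrisation is injective, so $\lambda_\fk(\mathsf{T})=\mu(\sG,\fk)/2$ by \eqref{eq:flux}.
By Lemma~\ref{lem:stable}, the geodesic of a vector in $\mathsf{T}$ is a doubly infinite concatenation of arcs.
It therefore stays in $\sG$, and it crosses $\Sigma_\sG$ only with $\dot s>0$.
In particular, $\mathsf{T}$ is disjoint from the set $-\mathsf{T}$ of reversed vectors, and $\mathsf{T}\cup(-\mathsf{T})$ is the required set.

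Now let $\fk=\fk_\sG$ on $\sG$.
Admissibility is clear.
A unit vector over the core that makes an angle of at most $(1-\kappa)\alpha$ with $\pm\partial_s$ has $|\xi_s|>c_2$, so it belongs to $\mathsf{T}\cup(-\mathsf{T})$.
Such vectors form the fraction $2(1-\kappa)\alpha/\uppi$ of each tangent circle.
\end{proof}

\subsection{Inserting new guides}\label{app:insert}

Let $\fk$ be a unimodular metric on $\R^2$.
A \emph{band} for $\fk$ is a compact annulus $\sB$ with coordinates $(u,y)\in(\R/\Z)\times[-b,b]$ in which
\[
\fk=a(u,y)^2\,\dd u^2+\dd y^2,\qquad a>0 .
\]
A thin tubular neighbourhood of a smooth simple closed curve, with Fermi coordinates, is a band.
We call the curves $\{y=\text{const}\}$ its \emph{parallels}.
We now fill a band with $n$ thin guides, for large $n$.

Fix a smooth even function $\psi$ that vanishes outside $(-1,1)$ and satisfies $\psi(0)=1$ and $\psi'>0$ on $(-1,0)$.
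Put
\[
\beta=\frac bn,\qquad\eta=\frac1{\log n},\qquad
F_n(t)=1-(1-\cos\alpha)\,\psi\Big(\frac{|t|-1+4\eta}{\eta}\Big).
\]
Divide $\sB$ into the strips $\{|y-y_i|\leq\beta\}$, where $y_i=-b+(2i-1)\beta$ for $1\leq i\leq n$.
On the $i$th strip define
\[
s=\int_0^ua(u',y_i)\,\dd u',\qquad
r=\int_{y_i}^y\frac{a(u,y')}{a(u,y_i)}\,\dd y',\qquad
f(r)=F_n(r/\beta).
\]
Then $\dd s\wedge\dd r=a\,\dd u\wedge\dd y$, so these coordinates preserve area.
Uniformly in $i$,
\begin{equation}\label{eq:r}
r=y-y_i+O(\beta^2),\qquad\partial_yr=1+O(\beta),\qquad a(u,y_i)=a(u,y)+O(\beta),
\end{equation}
and the same error bounds hold after any fixed number of differentiations in $u$.

Since $\beta/\eta\to0$, for large $n$ the set $\sG_i=\{|r|\leq(1-4\eta)\beta\}$ is a guide in the interior of the strip.
Its core is $\{|r|\leq(1-5\eta)\beta\}$, and its section lies in $\{u=0\}$.
Formula \eqref{eq:model} defines its model metric $\fk_{\sG_i}$ on the whole strip.

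Let $\chi$ be a cut-off function of $y$ alone that equals one for $|y-y_i|\leq(1-2\eta)\beta$ and zero for $|y-y_i|\geq(1-\eta)\beta$.
Set
\[
\fk^{(n)}=[\fk,\fk_{\sG_i}]_\chi\ \text{ on the $i$th strip},\qquad\fk^{(n)}=\fk\ \text{ outside }\sB .
\]
This is a smooth unimodular metric that equals $\fk$ near $\partial\sB$.
Finally, define $\zeta_n(y)=F_n((y-y_i)/\beta)$ for $|y-y_i|\leq\beta$.
Then
\begin{equation}\label{eq:zeta}
\cos\alpha\leq\zeta_n\leq1,\qquad\Leb\big(\{y\in[-b,b]\mid\zeta_n(y)\neq1\}\big)\leq4b\eta\to0 .
\end{equation}

\begin{lemma}\label{lem:insert}
For large $n$, the metric $\fk^{(n)}$ equals $\fk_{\sG_i}$ on $\sG_i$, and $d_0(\fk,\fk^{(n)})\leq\alpha^2$.
The total area of the cores tends to $\Leb(\sB)$.
In the coordinates $(u,y)$, for every $j\geq0$,
\begin{equation}\label{eq:laminate}
\partial_u^j\Big(\fk^{(n)}-\zeta_n(y)^2a^2\,\dd u^2-\zeta_n(y)^{-2}\,\dd y^2\Big)\to0\qquad\text{uniformly on }\sB .
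\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:r}, for large $n$ we have $\chi=1$ on $\{|r|\leq(1-3\eta)\beta\}$.
This gives the first claim.
It also shows that $f(r)=\zeta_n(y)=1$ wherever $\chi<1$.

The $j$th derivative of $F_n$ is $O(\eta^{-j})$, and every $u$-derivative of $r/\beta$ is $O(\beta)$.
By the chain rule,
\[
\partial_u^j\big(f(r)-\zeta_n(y)\big)=O(\beta\eta^{-j-1})=o(1).
\]
Together with \eqref{eq:r}, this proves \eqref{eq:laminate} with $\fk_{\sG_i}$ in place of $\fk^{(n)}$, and hence \eqref{eq:laminate} itself where $\chi=1$.
Where $\chi<1$, it says that $\fk_{\sG_i}-\fk$ tends to zero with all its $u$-derivatives.
The same then holds for $\fk^{(n)}-\fk$, because $\chi$ does not depend on $u$.

From \eqref{eq:laminate} we get $d_0(\fk,\fk^{(n)})\leq-\log\cos\alpha+o(1)$, and $-\log\cos\alpha<\alpha^2$.
The cores have total area $(1-5\eta)\sum_i2\beta\int_0^1a(u,y_i)\,\dd u$, which tends to $\Leb(\sB)$.
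\end{proof}

The insertion reflects grazing geodesics, but it has almost no effect on those that cross the band steeply.
Inside the thin walls, however, their direction does change.
For $\varphi\in(\alpha,\uppi-\alpha)$ and $\zeta\in[\cos\alpha,1]$, define the \emph{refracted angle} $\varphi^\zeta\in(0,\uppi)$ by
\begin{equation}\label{eq:snell}
\cot\varphi^\zeta=\frac{\cos\varphi}{\zeta^2\sqrt{\zeta^2-\cos^2\varphi}} .
\end{equation}
Note that $\varphi^1=\varphi$ and $(\uppi-\varphi)^\zeta=\uppi-\varphi^\zeta$.
Moreover, $\varphi^\zeta\geq\varphi$ if $\varphi\geq\uppi/2$.
The \emph{inclination} of a tangent line at a point of a band is the $\fk$-angle in $[0,\uppi)$ from the parallel to that line, measured anticlockwise.

\begin{lemma}\label{lem:cross}
Let $\fk$ be unimodular and admissible for a guide $\sG$.
Consider finitely many disjoint bands for $\fk$ that do not meet $\Sigma_\sG$.
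Suppose that the $\fk$-arcs of $\sG$ have inclination in $(\alpha,\uppi-\alpha)$ at all their points in these bands.
Let $\fk^{(n)}$ be obtained by carrying out the insertion in every band.
Then the following statements hold.
\begin{enumerate}
\item For large $n$, the metric $\fk^{(n)}$ is admissible for $\sG$, and $\mu(\sG,\fk^{(n)})\to\mu(\sG,\fk)$.
\item Consider any limit point, as $n\to\infty$, of tangent lines of $\fk^{(n)}$-arcs of $\sG$, and let $x$ be its base point.
Either it is a tangent line of a $\fk$-arc at $x$, or $x$ lies in a band and the line has inclination $\varphi^\zeta$, where $\varphi$ is the inclination of a $\fk$-arc at $x$ and $\zeta\in[\cos\alpha,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first study one crossing of one band.
By symmetry we may assume that $y$ increases.
For $|\xi_u|<a\cos\alpha$ and $\zeta\in[\cos\alpha,1]$, put
\[
\Xi(u,y,\xi_u;\zeta)=\zeta^{-2}\big(\zeta^2-\xi_u^2/a(u,y)^2\big)^{1/2}.
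\]
This is the component $\xi_y$ of the unit covector with $\dot y>0$ for the metric $\zeta^2a^2\dd u^2+\zeta^{-2}\dd y^2$.
Let $\Xi_n(u,y,\xi_u)$ be the corresponding component for $\fk^{(n)}$, which is the larger root of a quadratic equation.
Fix a compact subset of $\{|\xi_u|<a\cos\alpha\}$.
By \eqref{eq:laminate}, the discriminant is bounded away from zero on this set for large $n$.
Hence $\Xi_n-\Xi(\cdot\,;\zeta_n(y))$ tends to zero uniformly there, together with all its derivatives in $(u,\xi_u)$.

With $y$ as the parameter, a unit speed $\fk^{(n)}$-geodesic and its arc length $t$ satisfy
\begin{equation}\label{eq:reduced}
\frac{\dd u}{\dd y}=-\partial_{\xi_u}\Xi_n,\qquad
\frac{\dd\xi_u}{\dd y}=\partial_u\Xi_n,\qquad
\frac{\dd t}{\dd y}=\Xi_n-\xi_u\,\partial_{\xi_u}\Xi_n .
\end{equation}
The $\fk$-geodesics satisfy the same system with $\Xi(\cdot\,;1)$ in place of $\Xi_n$.
No derivative with respect to $y$ occurs on the right-hand sides.
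For each $j$, consider the difference between the two right-hand sides in the $C^j$ norm in $(u,\xi_u)$, taken over the compact set.
By the previous paragraph and \eqref{eq:zeta}, this norm is bounded uniformly in $n$ and $y$, and its integral over $y\in[-b,b]$ tends to zero.

A $\fk$-arc has $|\xi_u|=a|\cos\varphi|<a\cos\alpha$ throughout the crossing.
So we may take the compact set to be a neighbourhood of the crossing.
Gronwall's inequality, applied to \eqref{eq:reduced} and successively to its variational equations, now gives the following.
For initial data near those of the crossing and for large $n$, the solutions of \eqref{eq:reduced} remain in the compact set for all $y\in[-b,b]$.
They converge to the solutions for $\fk$, uniformly in $y$ and in the initial data, and so do all their derivatives with respect to the initial data.
In particular, the crossing maps and the crossing times converge in $C^\infty$.
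Furthermore, uniformly along these solutions,
\begin{equation}\label{eq:slope}
a\,\frac{\dd u}{\dd y}=\frac{\xi_u/a}{\zeta_n^2\sqrt{\zeta_n^2-\xi_u^2/a^2}}+o(1).
\end{equation}

Now fix $z_0\in\sD^+$.
Its $\fk$-arc begins and ends outside the bands, and it is transversal to all parallels, including the boundary curves.
It therefore consists of finitely many complete crossings, separated by pieces outside the bands.
For $z$ near $z_0$, the return map is the composition of the corresponding crossing maps with the transition maps along the outer pieces.
The latter are smooth by transversality, and they do not depend on $n$.

It follows that, for large $n$ and $z$ in a fixed neighbourhood of $z_0$, the $\fk^{(n)}$-geodesic follows the same itinerary.
It stays in the interior of $\sG$, and it meets $\Sigma_\sG$ only at its two ends, where $\dot s>0$.
Its return map and its return time converge in $C^\infty$ to those of $\fk$.
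Finitely many such neighbourhoods cover $\sD^+$.
Since $\mathcal{U}$ is open and the metric is unchanged near $\Sigma_\sG$, this proves the first statement.

On the outer pieces the tangent lines converge.
On the crossings, $(u,\xi_u)$ converges uniformly in $y$.
The second statement therefore follows from \eqref{eq:slope}, on passing to a subsequence along which the values of $\zeta_n$ at the base points converge.
\end{proof}

\subsection{Placing the turns}

A closed guide passes through every direction.
Near its turns it would be tangent to other families, and Lemma~\ref{lem:cross} would not apply.
The next lemma places the turns of each family in gaps left by all the others.

\begin{lemma}\label{lem:layout}
Let $\theta_1,\dots,\theta_N\in\R/\uppi\Z$ be distinct, with $N\geq2$.
There are compact sets $\sA_k\subset\DD$ and open sets $\sC_k\subset\R^2$, for $1\leq k\leq N$, with the following properties.
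\begin{enumerate}
\item The set $\sA_k$ is a finite disjoint union of annuli.
Each annulus consists of the outer parallel curves, at Euclidean distances $t\in[0,t_0]$, of a smooth closed convex curve.
We call these parallel curves \emph{tracks}.
\item Outside $\sC_k$, the tracks of $\sA_k$ have direction $\theta_k$.
\item $\sC_k\cap\sA_j=\emptyset$ for $j\neq k$.
\item $\Leb(\sA_k)\geq(1-4\kappa)\Leb(\DD)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the sets in a disc of large radius $R$ and rescale at the end.
Let $v_k$ be a unit vector of direction $\theta_k$, and let $v_k^\perp$ be a unit normal to it.
For $j\neq k$ we have $\langle v_k,v_j^\perp\rangle\neq0$.
Hence almost every $(\lambda_1,\dots,\lambda_N)\in(0,\infty)^N$ has the property that, for each $k$, the numbers $\lambda_j\langle v_k,v_j^\perp\rangle$, $j\neq k$, are rationally independent.
Fix such a vector, and define the open sets
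\[
\mathsf{Z}_j=\{x\mid\dist(\lambda_j\langle x,v_j^\perp\rangle,\Z)<\kappa\},\qquad
\mathsf{Z}_j'=\{x\mid\dist(\lambda_j\langle x,v_j^\perp\rangle,\Z)<\kappa/2\}.
\]
By Kronecker's theorem, the linear flow on the $(N-1)$-torus with frequencies $\lambda_j\langle v_k,v_j^\perp\rangle$ is minimal.
By compactness, its hitting time of a nonempty open set is bounded.
So there is $T$ such that, for each $k$, every segment of length $T$ and direction $\theta_k$ meets $\bigcap_{j\neq k}\mathsf{Z}_j'$.
Choose $\delta>0$ such that the $\delta$-neighbourhood of $\mathsf{Z}_j'$ lies in $\mathsf{Z}_j$ for all $j$.

Fix $k$.
The complement of $\mathsf{Z}_k$ is a periodic union of strips of direction $\theta_k$, with density $1-2\kappa$.
Divide these into narrower strips of equal half-width $\rho\leq\delta$.
Keep those whose axis meets the disc of radius $R-\delta$ in a chord longer than $3T$.
In the two end segments of length $T$ of each such chord, choose points $x_1,x_2\in\bigcap_{j\neq k}\mathsf{Z}_j'$.

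Surround the segment $[x_1,x_2]$ by a smooth closed convex curve within distance $\kappa\rho$ of it.
We take this curve to consist of two straight pieces alongside the whole segment, joined within distance $\kappa\rho$ of $x_1$ and of $x_2$.
Its outer parallel curves at distances up to $t_0=(1-2\kappa)\rho$ form an annulus.
This annulus lies in the interior of the narrow strip and in the open disc of radius $R$.
Let $\sA_k$ be the union of these annuli, and let $\sC_k$ be the union of the open discs of radius $\delta$ about all the points $x_1,x_2$.

The first two properties hold by construction.
The third holds because $\sC_k\subset\mathsf{Z}_j$ and $\sA_j\cap\mathsf{Z}_j=\emptyset$ for $j\neq k$.
Each annulus has area at least $(1-2\kappa)\,2\rho|x_1-x_2|$.
As $R\to\infty$, with $T$, $\delta$ and $\rho$ fixed, the sum of the numbers $2\rho|x_1-x_2|$ is $(1-2\kappa+o(1))\uppi R^2$.
Since $(1-2\kappa)^2>1-4\kappa$, the fourth property holds for large $R$.
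\end{proof}

\subsection{Superposing the families}\label{app:induction}

\begin{proof}[Proof of Proposition~\ref{prop:trap} for $d=2$]
We construct a $10\kappa$-trap with $\sV=\DD$.

\emph{Parameters.}
The function $(\varphi,\zeta)\mapsto\varphi^\zeta$ is smooth on $[\kappa/2,\uppi/2]\times[\cos(\kappa/4),1]$, and $\varphi^1=\varphi$.
So $|\varphi^\zeta-\varphi|\leq C(1-\zeta)$ on this set, with a constant $C>0$ that depends only on $\kappa$.
Since $\varphi^\zeta\geq\varphi$ for $\varphi\geq\uppi/2$, we obtain
\begin{equation}\label{eq:drift}
\varphi-C\alpha^2/2\leq\varphi^\zeta<\uppi\qquad\text{for }\varphi\in[\kappa/2,\uppi-\alpha),\ \zeta\in[\cos\alpha,1].
\end{equation}
Choose $\alpha\in(0,\kappa/4]$ so small that
\begin{equation}\label{eq:small}
2C\alpha\leq\kappa,\qquad
e^{4\alpha}+\alpha<1+\tfrac\kappa2,\qquad
e^{-4\alpha}(\kappa-\alpha^2)\geq\tfrac\kappa2,\qquad
e^{-4\alpha}\big(1+\tfrac{3\kappa}2-\alpha\big)>1 .
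\end{equation}
Set
\[
N=\Big\lfloor\frac{\uppi-2\kappa}{2(1+\kappa)\alpha}\Big\rfloor,\qquad
\theta_k=2(1+\kappa)\alpha k,\qquad
J_k=\big(-kC\alpha^2,\ \theta_k+(1+\tfrac\kappa2)\alpha\big).
\]
Then $N\leq2/\alpha$ and $2\alpha N\geq(1-2\kappa)\uppi$.
For $k\leq N$, the intervals $J_k$ increase with $k$, their left ends are at least $-\kappa$, and their lengths are less than $\uppi$.
We view them as sets of directions.
Let $\sA_k$ and $\sC_k$ be the sets of Lemma~\ref{lem:layout} for $\theta_1,\dots,\theta_N$.

Starting from $\fk_0=\fe$, we construct metrics $\fk_k$ on $\R^2$ and finite families $\mathcal{G}_k$ of guides, for $1\leq k\leq N$.
The guides in $\mathcal{G}_k$ will be disjoint and contained in $\sA_k$, and their sections will lie in $\sC_k$.
We maintain three properties.
\begin{enumerate}
\item[(H1)] The metric $\fk_k$ is unimodular, and $d_0(\fe,\fk_k)\leq k\alpha^2\leq2\alpha$.
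\item[(H2)] For every $j\leq k$, the metric $\fk_k$ is admissible for all $\sG\in\mathcal{G}_j$, and
\[
\sum_{\sG\in\mathcal{G}_j}\mu(\sG,\fk_k)>\frac{2\alpha}{\uppi}(1-8\kappa)\Leb(\DD).
\]
\item[(H3)] For every $j\leq k$ and $\sG\in\mathcal{G}_j$, the $\fk_k$-arcs of $\sG$ have direction in $J_k$ at all their points outside $\sC_j$.
\end{enumerate}
Suppose that stage $k-1$ is complete, and write $\fk=\fk_{k-1}$.

\emph{Step 1: the bands.}
Let $b>0$ be small.
In each annulus of $\sA_k$, take the tracks at distances $t=(2i-1)(1+\kappa)b$, for $1\leq i\leq t_0/(2(1+\kappa)b)$.
Consider their closed tubular neighbourhoods of radius $b$ with respect to $\fk$.
The tracks form a compact smooth family, so for small $b$ these neighbourhoods are bands.
Since $e^{2\alpha}<1+\kappa$, they are disjoint and contained in $\sA_k$.

The area of each band is $2b(1+O(b))$ times the $\fk$-length of its central track.
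As $b\to0$, the lower limit of the total area is therefore at least $e^{-2\alpha}(1+\kappa)^{-1}\Leb(\sA_k)$.
We place $u=0$ at a point where the central track is perpendicular to $\theta_k$.
The set of all such points of $\sA_k$ is a compact subset of $\sC_k$.
We can thus fix $b$ so small that:
\begin{itemize}
\item the bands have total area greater than $(1-2\kappa)\Leb(\sA_k)$;
\item in each band, the curve $\{u=0\}$ lies in $\sC_k$;
\item at each point of a band, the directions of the parallel and of the track through that point differ by at most $\alpha^2$.
\end{itemize}
Let $\fk^{(n)}$ be the result of the insertion in all these bands.
We show that $\fk_k=\fk^{(n)}$, with $\mathcal{G}_k$ the family of inserted guides, has the required properties for large $n$.
Property (H1) follows from Lemma~\ref{lem:insert}.

\emph{Step 2: the old guides.}
Let $\sG\in\mathcal{G}_j$ with $j<k$.
Its section lies in $\sC_j$, so it does not meet the bands.
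Suppose that a $\fk$-arc of $\sG$ passes through a point $x$ of a band.
Then $x\in\sA_j\cap\sA_k$, and hence $x\notin\sC_j\cup\sC_k$.
So the arc has a direction $\omega\in J_{k-1}$ at $x$, and the parallel has a direction $\theta$ with $|\theta-\theta_k|\leq\alpha^2$.
Using $\theta_k\leq\uppi-2\kappa$, we find
\[
\omega-(\theta-\uppi)\geq\kappa-\alpha^2,\qquad
\theta-\omega\geq\big(1+\tfrac{3\kappa}2\big)\alpha-\alpha^2 .
\]
By \eqref{eq:angles} and \eqref{eq:small}, the inclination $\varphi$ of the arc lies in $[\kappa/2,\uppi-\alpha)\subset(\alpha,\uppi-\alpha)$.
Lemma~\ref{lem:cross} therefore applies.
As the inequality in (H2) is strict, (H2) persists for the family $\mathcal{G}_j$ when $n$ is large.

We turn to (H3).
By \eqref{eq:drift}, \eqref{eq:angles} and $e^{4\alpha}\leq2$, a line at $x$ with inclination $\varphi^\zeta$ has direction in $[\omega-C\alpha^2,\theta)$.
This interval is contained in $J_k$, and so is $J_{k-1}$.
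By the second part of Lemma~\ref{lem:cross}, all limit points of tangent lines of $\fk^{(n)}$-arcs of $\sG$ thus lie in the open set
\[
\{(x',\omega')\in\R^2\times\R/\uppi\Z\mid x'\in\sC_j\text{ or }\omega'\in J_k\}.
\]
Since $\sG\times\R/\uppi\Z$ is compact, the tangent lines themselves lie in this set for large $n$.
This is (H3) for $\sG$.
There are only finitely many old guides, so every sufficiently large $n$ serves for all of them.

\emph{Step 3: the new guides.}
The new guides are disjoint and contained in $\sA_k$, and their sections lie in $\sC_k$.
The metric $\fk^{(n)}$ equals the model metric on each of them.
By Lemmas~\ref{lem:mass} and~\ref{lem:insert}, it is admissible for them, and for large $n$ their total mass is at least
\[
\frac{2\alpha}{\uppi}(1-\kappa)(1-2\kappa)(1-4\kappa)\Leb(\DD)>\frac{2\alpha}{\uppi}(1-8\kappa)\Leb(\DD).
\]
This is (H2) for $j=k$.

An arc of a new guide makes a $\fk^{(n)}$-angle less than $\alpha$ with the curves $\{r=\text{const}\}$, because the cosine of this angle is $c/f>\cos\alpha$.
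By \eqref{eq:r}, the directions of these curves differ from those of the parallels by $o(1)$.
Outside $\sC_k$, the direction of the arc therefore differs from $\theta_k$ by at most $e^{4\alpha}\alpha+\alpha^2+o(1)$.
By \eqref{eq:small}, this is less than $(1+\kappa/2)\alpha$ for large $n$.
Since $\theta_k>(1+\kappa/2)\alpha$, the direction lies in $J_k$.
This is (H3) for $j=k$, and the induction is complete.

\emph{Conclusion.}
Consider the metric $\fk_N$ and the sets of unit vectors that Lemma~\ref{lem:mass} provides for all the guides.
If $\sG$ and $\sG'$ are different guides, then $\Sigma_\sG\cap\sG'=\emptyset$.
Within one family this holds because the guides are disjoint, and between two families it holds by the third property in Lemma~\ref{lem:layout}.
The geodesics in the set of $\sG$ meet $\Sigma_\sG$, while those in the set of $\sG'$ stay in $\sG'$.
So these sets are pairwise disjoint.
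All their geodesics stay in $\DD$, and by (H2) their total Liouville measure is at least
\[
\frac{2\alpha N}{\uppi}(1-8\kappa)\Leb(\DD)\geq(1-10\kappa)\Leb(\DD).
\]
Finally, $d_0(\fe,\fk_N)\leq2\alpha\leq\kappa$.
Hence $(\DD,\fk_N)$ is a $10\kappa$-trap, and $\kappa$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap} for $d\geq3$]
Let $(\DD,\fk)$ be a planar $(\varepsilon/2)$-trap as constructed above, with $\fk$ defined on all of $\R^2$.
Let $\fg_{\mathbb{S}}$ be the round metric on the unit sphere $\mathbb{S}^{d-2}\subset\R^{d-1}$.
For $R>2(d-1)$, define the embedding
\[
\Psi:2\DD\times\mathbb{S}^{d-2}\to\R\times\R^{d-1},\qquad
\Psi(x_1,x_2,\omega)=\big(x_1,\varrho(x_2)\,\omega\big),
\]
where
\[
\varrho(t)=R\Big(1+\frac{(d-1)t}{R}\Big)^{1/(d-1)} .
\]
Then $\Psi^*\fe=\dd x_1^2+\varrho'(x_2)^2\dd x_2^2+\varrho(x_2)^2\fg_{\mathbb{S}}$ and $\varrho^{d-2}\varrho'=R^{d-2}$.
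So $\Psi^*\fe$ has the same Riemannian measure as the product metric $\fk+R^2\fg_{\mathbb{S}}$.
The push forward $\widetilde\fk$ of this product metric is therefore unimodular.
As $R\to\infty$, we have $\varrho'\to1$ and $\varrho/R\to1$ uniformly on $[-2,2]$.
Hence $d_0(\fe,\widetilde\fk)\leq\varepsilon$ for large $R$.

Put $\sV=\Psi(\DD\times\mathbb{S}^{d-2})$, a bounded open set with smooth boundary.
The planar component of a geodesic of the product metric is a $\fk$-geodesic of constant speed.
For a uniformly distributed unit vector, the planar component is almost surely nonzero, and its normalisation has law $\sigma_\fk^{(x)}$.
The proportion of geodesics that stay in $\sV$ thus equals the proportion of $\fk$-geodesics that stay in $\DD$.
Therefore $(\sV,\widetilde\fk)$ is an $\varepsilon$-trap.
\end{proof}

\end{document}
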